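\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{Failure of the Circular Law in a Non-Commutative\\ Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kargin proved the semicircle limit theorem under Condition A, an assumption
weaker than freeness. We show that the theorem extends to non-self-adjoint
summands for moments but not for eigenvalues. For every $m\geq2$ we construct
unitaries that satisfy the $*$-version of Condition A and whose sums $S_N$,
divided by $\sqrt N$, become circular in moments. The Brown measure of $S_N$,
however, has scale $(N\log^{m-1}N)^{1/(2m)}$, and its limit shape is a
Barenblatt profile of the porous medium equation. In a second example the
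condition is strengthened to an arbitrary finite order and all the sums are
nilpotent.
\end{abstract}

\section{Introduction}

Normalized sums of free self-adjoint variables obey the semicircle law
(\cite{V85}). For non-self-adjoint variables the corresponding limit is the
circular law. For instance, if $u_1,u_2,\dots$ are free Haar unitaries, then
the eigenvalue distribution (the Brown measure) of $(u_1+\dots+u_N)/\sqrt N$
tends to the uniform distribution on the unit disc (\cite{HL}).

Kargin \cite{K} showed that the semicircle law needs much less than freeness.
His Condition A concerns only products in which a given variable occurs once
or twice, and his paper ends by asking about the multivariate case. For free
summands, the Lindeberg method has since given quantitative multivariate
theorems for self-adjoint polynomials and pencils (\cite{BM}). The simplest
multivariate question beyond self-adjoint functions is whether Condition A,
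imposed jointly on real and imaginary parts, gives the circular law.

In this paper we show that it does not, although the moments do converge. Our
main example is the sum $S_N$ of the first $N$ generators of a torsion-free
amenable group. In its simplest version, the singular values of $S_N$ have
scale $\sqrt N$, while the eigenvalues have scale $(4N\log N)^{1/4}$ and
limiting density
\[
\frac2\pi\,(1-|z|^2),\qquad |z|\leq1 .
\]
A variant shows that the determinant of $S_N$ need not grow at all. A second
construction shows that allowing any finite number of occurrences of the last
variable in Condition A does not restore the circular law.

The proof of the main result reduces the problem to a recursion for
probability measures in the plane. A Lindeberg replacement shows that the
recursion preserves the order of logarithmic potentials. We then compare its
solution with an explicit family of measures.

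The closest earlier results are of two kinds. First, the nilpotent Jordan
block shows that the Brown measure is discontinuous under convergence of
moments (\cite{BL,Sn}). We use this block in the second construction, where
the difficulty is to make the moment identities hold exactly. Second,
Barenblatt limits are known for some lattice recursions, namely hipster random
walks (\cite{Hip}) and cooperative motion (\cite{Coop}). We have not found in
the literature our recursion, its logarithmic scaling, or a Barenblatt law for
Brown measures. Comparison arguments for monotone schemes are a standard tool
(\cite{BS}).

Section 2 states the results and Section 3 constructs the group. Section 4
proves the limit law, Section 5 gives the nilpotent example, and Section 6
contains some remarks.

\section{Background and Main Theorem}

Throughout, $\mathcal A$ is a von Neumann algebra with a faithful normal
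tracial state $E$. Classical expectation is denoted by $\EE$, and $\omega$ is
a uniform random point of the unit circle. We write $x_+=\max(x,0)$ and
$\log^+x=(\log x)_+$. The \emph{potential} of a compactly supported
probability measure $\mu$ on $\mathbb C$ is
\[
U_\mu(z)=\int\log|z-a|\,d\mu(a).
\]
Its distributional Laplacian is $2\pi\mu$. We will often use Jensen's formula
\begin{equation}\label{jensen}
\EE\log|z-\omega|=\log^+|z| .
\end{equation}

The \emph{Fuglede--Kadison determinant} of $X\in\mathcal A$ is
$\Delta(X)=\exp E\log|X|$. The \emph{Brown measure} $\mu_X$ is the unique
compactly supported probability measure with $U_{\mu_X}(z)=\log\Delta(X-z)$
for all $z$ (\cite{Br}). For a matrix it is the normalized counting measure
of the eigenvalues.

A \emph{circular} variable $c$ is one whose real and imaginary parts are free
centered semicircle variables of variance $1/2$. Its norm is $2$, and its
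Brown measure is uniform on the unit disc. The Brown measure of a sum of
$N\geq2$ free Haar unitaries has density $\pi^{-1}N^2(N-1)(N^2-|z|^2)^{-2}$ on
$|z|\leq\sqrt N$ (\cite{HL}). In particular, the determinant of this sum is
asymptotic to $\sqrt{N/e}$.

Given $\xi_1,\xi_2,\ldots\in\mathcal A$, put $S_N=\xi_1+\dots+\xi_N$ and let
$\mathcal A_k$ be the unital $*$-algebra generated by $\xi_1,\dots,\xi_k$. The
sequence satisfies \emph{Condition A$^*$} if, for every $k$:

\begin{enumerate}
\item $E(\xi_ka)=0$ for all $a$ in the unital $*$-algebra generated by the
$\xi_j$ with $j\neq k$;
\item $E(XaYb)=E(XY)E(a)E(b)$ for $X,Y\in\{\xi_k,\xi_k^*\}$ and
$a,b\in\mathcal A_{k-1}$.
\end{enumerate}

For self-adjoint variables this is exactly Condition A of \cite{K}. Call the
sequence \emph{standard} if $\sup_k\|\xi_k\|<\infty$, $E(\xi_k^2)=0$ and
$E(\xi_k^*\xi_k)=1$. Convergence of moments follows from the usual count of
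pairings (compare \cite{Sp}).

\begin{proposition}\label{moments}
If a standard sequence satisfies Condition A$^*$, then $S_N/\sqrt N$ converges
in $*$-moments to a circular variable.
\end{proposition}

\textbf{Proof:} Expand a $*$-moment of order $n$ into words. By part 1 and
traciality, a word in which some index occurs once has expectation zero. Among
the other words, only $O(N^{(n-1)/2})$ contain an index three or more times,
and these are negligible. The remaining words define pairings. Rotate such a
word to the form $XaYb$, where $X$ and $Y$ carry the largest index, and apply
part 2. If another pair crosses this one, then $E(a)=0$ by part 1. Otherwise,
repeat the argument for $a$ and $b$. Thus the limit counts the non-crossing
pairings that match starred with unstarred letters, which is the corresponding
moment of $c$. QED.

\medskip
Fix an integer $m\geq2$ and put
\[
\alpha=\frac1{m-1},\qquad K=\frac{(m\alpha)^m}{(m-1)!},\qquad
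R_N=\bigl(KN(\log N)^{m-1}\bigr)^{1/(2m)} .
\]
Note that $m\alpha=\alpha+1$. Let $\beta_R$ be the probability measure on
$\mathbb C$ with density
\[
\frac{m\alpha}{\pi R^2}\Bigl(1-\frac{|z|^2}{R^2}\Bigr)_+^{\alpha}.
\]
These are the Barenblatt profiles of the planar porous medium equation
$\partial_t\rho=\nabla^2(\rho^m)$. Here is the main result.

\begin{theorem}\label{main}
For every $m\geq2$ there is a standard sequence of unitaries, the generators
of a torsion-free amenable group, which satisfies Condition A$^*$ and for
which
\begin{equation}\label{rate}
\sup_{z\in\mathbb C}\bigl|\log\Delta(S_N-z)-U_{\beta_{R_N}}(z)\bigr|
=O\Bigl(\frac{\log\log N}{\log N}\Bigr),\qquad N\to\infty .
\end{equation}
Consequently, the Brown measure of $S_N/R_N$ converges weakly to $\beta_1$,
and that of $S_N/\sqrt N$ converges weakly to $\delta_0$.
\end{theorem}

For $m=2$ we have $R_N=(4N\log N)^{1/4}$ and $\Delta(S_N)\sim e^{-3/4}R_N$.
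Letting $m$ vary along the sequence, we find how small the determinant can be
for rotation-invariant unitaries.

\begin{proposition}\label{lower}
Consider standard sequences of unitaries that satisfy Condition A$^*$ and
whose joint $*$-distribution is unchanged when any one term is multiplied by a
number of modulus one. For each of them, $\Delta(S_N)\geq1$ for all $N$. For
every $\varepsilon>0$, one of them satisfies $\Delta(S_N)\leq e^\varepsilon$
for all $N$.
\end{proposition}

For bounded variables that need not be unitary, the eigenvalues can vanish
altogether, even under a much stronger condition.

\begin{theorem}\label{nil}
Let $r_1,r_2,\ldots\geq2$ be arbitrary integers. There is a standard sequence
with $\|\xi_k\|\leq3$ which satisfies Condition A$^*$ and has the following
properties:\newline
(i) if a word in $\xi_1,\dots,\xi_k$ and their adjoints has at most $r_k$
letters with index $k$, then its expectation is unchanged when $\xi_k$ is
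replaced by a circular variable free from $\mathcal A_{k-1}$;\newline
(ii) every finite linear combination of the $\xi_k$ is nilpotent.\newline
In particular, $\mu_{S_N}=\delta_0$ for every $N$.
\end{theorem}

\section{Example}

Let $G_0=\{e\}$ and
\[
G_k=(G_{k-1})^{\mathbb Z/m}\rtimes\mathbb Z,
\]
where the generator $f_k$ of $\mathbb Z$ shifts the $m$ coordinates
cyclically: $f_k(g_i)_if_k^{-1}=(g_{i-1})_i$. Identify $G_{k-1}$ with
coordinate $0$ and let $G=\bigcup_kG_k$. By induction, $G_k$ is generated by
$f_1,\dots,f_k$, is torsion-free, and has an abelian subgroup of finite index.
Hence $G$ is torsion-free and amenable. We take $\xi_k=f_k$ in the group von
Neumann algebra, where $E(e)=1$ and $E(g)=0$ for $g\neq e$.

\begin{proposition}\label{condA}
The sequence $\{f_k\}$ is standard and satisfies Condition A$^*$.
\end{proposition}

\textbf{Proof:} There is a homomorphism $\deg_k:G\to\mathbb Z$ with
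$\deg_kf_j=\delta_{jk}$. On $G_k$ it is the projection to $\mathbb Z$. For
$j>k$ it extends from $G_{j-1}$ to $G_j$ by summing over the coordinates and
sending $f_j$ to $0$. A word of non-zero degree has expectation zero. This
gives $E(f_k^2)=0$, part 1, and part 2 for $X=Y$.

If $a,b\in G_{k-1}$, then $f_k^{\pm1}af_k^{\mp1}$ lies in coordinate $\pm1$
and $b$ lies in coordinate $0$. Their product is $e$ only when $a=b=e$, which
is the rest of part 2. QED.

\medskip
The example can also be expressed through self-adjoint variables that satisfy
the hypotheses of \cite{K} literally. The recursive formula
$\theta\bigl((g_i)_if_k^l\bigr)=(\theta(g_{-i}))_if_k^{-l}$ defines an
automorphism of $G$ of order two. In $G\rtimes\langle\theta\rangle$ consider
the involutions $s_0=\theta$ and $s_k=f_k\theta$. They satisfy part 1, because
the homomorphisms to $\mathbb Z/2$ given by $g\theta^i\mapsto\deg_kg$ and
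$g\theta^i\mapsto i+\sum_k\deg_kg$ count the occurrences of $s_k$ and of $s_0$
modulo $2$. For $g\in G_{k-1}$ we have
\[
s_kgs_k=f_k\theta(g)f_k^{-1},\qquad s_k(g\theta)s_k=f_k\theta(g)f_k\theta .
\]
So $H=\langle s_0,\dots,s_{k-1}\rangle$ satisfies $s_kHs_k\cap H=\{e\}$, which
is part 2. In these terms, $S_N=(s_1+\dots+s_N)s_0$. For free involutions the
same expression is a sum of $N$ free Haar unitaries.

We now compute the Brown measure. For a compactly supported probability
measure $\mu$, let $a_1,\dots,a_m$ have law $\mu$ and be independent of each
other and of $\omega$. Define $T\mu$ as the law of a root of
\[
(z-a_1)\cdots(z-a_m)=\omega ,
\]
chosen uniformly, with multiplicity. Every root is within distance $1$ of some
$a_i$, so $T\mu$ has compact support. By (\ref{jensen}),
\begin{equation}\label{pot}
U_{T\mu}(z)=\frac1m\,\EE\log^+\prod_{i=1}^m|z-a_i| .
\end{equation}

\begin{proposition}\label{rec}
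The Brown measure of $S_k$ is $\mu_k:=T^k\delta_0$.
\end{proposition}

\textbf{Proof:} We construct random unitary representations $\pi_k$ of $G_k$
on finite-dimensional spaces $H_k$, starting from the trivial representation
$\pi_0$. Let $\pi^{(i)}$, $i\in\mathbb Z/m$, be independent copies of
$\pi_{k-1}$, and let $\zeta$ be an independent uniform point of the unit
circle. On $H_k=H_{k-1}^{\otimes m}\otimes\mathbb C^m$ put
\[
\pi_k\bigl((g_i)_i\bigr)=\sum_{j\in\mathbb Z/m}
\Bigl(\bigotimes_i\pi^{(i)}(g_{i-j})\Bigr)\otimes e_{jj},
\qquad \pi_k(f_k)=\zeta\,I\otimes Q ,
\]
where the $e_{jj}$ are diagonal matrix units and $Qe_{j+1}=e_j$. These
formulas respect the action of $f_k$, so they define a representation.

Let $\tr$ be the normalized trace. We have $\EE\tr\pi_k(g)=E(g)$ for every
$g=(g_i)_if_k^l$. Indeed, if $l\neq0$, the factor $\zeta^l$ makes the left
side zero. If $l=0$, it equals $\prod_iE(g_i)$ by independence and induction.
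Therefore the spectral measure of $|S_k-z|^2$ is the mean spectral measure of
$|\pi_k(S_k)-z|^2$. Integrating the logarithm, we see that $\mu_{S_k}$ is the
mean eigenvalue distribution of $\pi_k(S_k)$.

Next, $\pi_k(S_k)=\sum_jA_j\otimes e_{jj}+\zeta I\otimes Q$, where $A_j$ is
$\pi^{(j)}(S_{k-1})$ acting on the $j$-th tensor factor. In each factor choose
a basis that makes this matrix upper triangular. In the lexicographically
ordered product basis, $\pi_k(S_k)$ is block triangular. It has one diagonal
block $\operatorname{diag}(a_j)+\zeta Q$ for each choice of eigenvalues $a_j$
of the $m$ matrices $\pi^{(j)}(S_{k-1})$. The characteristic polynomial of
this block is $\prod_j(z-a_j)-\zeta^m$. Since the $m$ matrices and $\zeta$ are
independent, $\mu_{S_k}=T\mu_{S_{k-1}}$. QED.

\section{Proof of the Main Result}

\textbf{Outline of Proof:} First we show that $T$ preserves inequalities
between potentials, including additive errors. Next we show that $T\beta_R$
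has nearly the same potential as $\beta_{R'}$ for a slightly larger $R'$.
Finally, we enclose $U_{\mu_N}$ between the potentials of two growing families
of Barenblatt measures. Constants $C$ depend only on $m$ and may change from
line to line.

\begin{lemma}\label{comp}
Let $\gamma\geq0$. If $U_\mu\leq U_\nu+\gamma$ on $\mathbb C$, then
$U_{T\mu}\leq U_{T\nu}+\gamma$ on $\mathbb C$.
\end{lemma}

\textbf{Proof:} For $q\neq0$, formula (\ref{jensen}) gives
\[
\int\log^+|q(z-a)|\,d\mu(a)=\log|q|+\EE\,U_\mu(z-\omega/q).
\]
Fubini's theorem applies because the integrand is bounded above. Hence the
left side exceeds the same integral for $\nu$ by at most $\gamma$, and this is
also true for $q=0$. In (\ref{pot}), change the laws of $a_1,\dots,a_m$ from
$\mu$ to $\nu$ one at a time, with $q$ equal to the product of the other
factors. Each of the $m$ changes lowers the value by at most $\gamma/m$. QED.

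\medskip
It is convenient to use the parameter $\ell=2m\log R$. Put
\[
V_\ell=U_{\beta_R},\qquad W_\ell=U_{T\beta_R},\qquad
p_\ell(z)=(1-|z|^2/R^2)_+^\alpha .
\]
If $b$ has law $\beta_1$, rotation invariance gives
$V_\ell(z)=\EE\log\max(|z|,R|b|)$. In particular,
\begin{equation}\label{start}
U_{\mu_0}(z)=\log|z|\leq V_\ell(z),\qquad V_0(z)\leq\log^+|z|=U_{\mu_1}(z).
\end{equation}
The event $R|b|>|z|$ has probability $p_\ell(z)^m$, so
$\partial_\ell V_\ell=p_\ell^m/(2m)$. Moreover,
$0\leq\partial_\ell(p_\ell^m)\leq1$. Thus, for $\delta\geq0$,
\begin{equation}\label{flow}
\frac{\delta}{2m}\,p_\ell^m\leq V_{\ell+\delta}-V_\ell
\leq\frac{\delta}{2m}\,p_\ell^m+\delta^2 .
\end{equation}
We need matching estimates for $D_\ell=2m(W_\ell-V_\ell)$, valid up to and
beyond the boundary of the disc.

\begin{lemma}\label{step}
There are $c_0,C_0>0$, depending only on $m$, such that everywhere on
$\mathbb C$
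\begin{align}
D_\ell&\geq c_0\,e^{-\ell}p_\ell^m &&(\ell\geq0),\label{a}\\
D_\ell&\geq K(1-C_0/\ell)\,\ell^{m-1}e^{-\ell}p_\ell^m &&(\ell\geq1),\label{b}\\
D_\ell&\leq K\ell^{-1}e^{-\ell}(\ell p_\ell+C_0)^m &&(\ell\geq1).\label{c}
\end{align}
\end{lemma}

\textbf{Proof:} Fix $z$ and write $w=z/R$, $h=(1-|w|^2)_+$ and $p=h^\alpha$.
Let $Y_i=-\log|w-b_i|^2$, where the $b_i$ are independent with law $\beta_1$.
From (\ref{pot}) and the identity $x_+-x=(-x)_+$ we get
\begin{equation}\label{DY}
D_\ell(z)=\EE(Y_1+\dots+Y_m-\ell)_+ .
\end{equation}
Let $\varphi(y)$ be the mean of $(1-|u|^2)_+^\alpha$ over the circle
$|u-w|=r$, where $r=e^{-y/2}$. Then $Y_i$ has density
$m\alpha e^{-y}\varphi(y)$. With $\psi(s)=s_+e^{-s}$, this gives
\begin{equation}\label{Dint}
D_\ell(z)=(m\alpha)^me^{-\ell}\int_{\mathbb R^m}
\psi(y_1+\dots+y_m-\ell)\prod_i\varphi(y_i)\,dy .
\end{equation}
For $1\leq j\leq m$ define
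\[
I_j(x)=\int_{(0,\infty)^j}\psi(y_1+\dots+y_j-x)\,dy
=\int_{-x}^\infty\psi(s)\frac{(s+x)^{j-1}}{(j-1)!}\,ds .
\]
This function is positive and non-decreasing on $\mathbb R$. Since
$\int\psi=1$,
\begin{equation}\label{I}
\frac{\ell^{j-1}}{(j-1)!}\leq I_j(\ell)\leq
\Bigl(1+\frac C\ell\Bigr)\frac{\ell^{j-1}}{(j-1)!}\qquad(\ell\geq1).
\end{equation}

For the lower bounds we may assume that $h>0$. On the third of the circle
$|u-w|=r$ that faces the origin, $|u|^2\leq|w|^2-|w|r+r^2$. Hence
\begin{equation}\label{arc}
\varphi(y)\geq\tfrac13\bigl(h+r(|w|-r)\bigr)_+^\alpha .
\end{equation}
Let $r\leq1/4$. The expression in parentheses is at least $h$ if
$|w|\geq1/4$, and at least $h-1/16\geq h/2$ otherwise. So $\varphi(y)\geq p/6$
for $y\geq\log16$. The integral in (\ref{Dint}) is therefore at least
$(p/6)^mI_m(-m\log16)$, which proves (\ref{a}).

Next put $\eta(y)=(1-\varphi(y)/p)_+$, so that $0\leq\eta\leq1$. We claim that
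\begin{equation}\label{def}
\int_0^\infty\eta(y)\,dy\leq C .
\end{equation}
In terms of $r$, the integral is over $(0,1)$ with measure $2\,dr/r$. The
function $(1-|u|^2)_+$ is $2$-Lipschitz, so
$\varphi\geq(h-2r)_+^\alpha\geq p(1-2r/h)$. Thus $\eta\leq2r/h$, and the range
$r\leq h$ contributes at most $4$. Let $L=2\cdot3^{m-1}$. If
$Lh\leq r\leq1/4$, then $|w|\geq3/4$, and (\ref{arc}) gives
$\varphi\geq\frac13(r/2)^\alpha\geq p$, so $\eta=0$. The remaining ranges,
$h<r<Lh$ and $1/4<r<1$, contribute at most $2\log L+2\log4$. This proves
(\ref{def}).

Restrict (\ref{Dint}) to positive $y_i$ and use
$\prod_i\varphi(y_i)\geq p^m\bigl(1-\sum_i\eta(y_i)\bigr)$. The integral is at
least
\[
p^m\Bigl(I_m(\ell)-m\int_0^\infty\eta(y)I_{m-1}(\ell-y)\,dy\Bigr)
\geq p^m\bigl(I_m(\ell)-CI_{m-1}(\ell)\bigr).
\]
Together with (\ref{I}), this proves (\ref{b}).

For the upper bound, let $z$ be arbitrary. We have
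$\varphi(y)\leq(h+2r)^\alpha\leq p+2e^{-\alpha y/2}$. Replacing $Y_i$ by
$(Y_i)_+$ can only increase (\ref{DY}). The law of $(Y_i)_+$ is dominated on
$[0,\infty)$ by
\[
e^{-y}\bigl(m\alpha p\,dy+d\sigma(y)\bigr),\qquad
\sigma=\delta_0+2m\alpha e^{-\alpha y/2}\,dy .
\]
Let $|\sigma|$ be the total mass of $\sigma$. Expanding the product of $m$
such measures and using the monotonicity of $I_j$, we obtain
\[
e^\ell D_\ell(z)\leq\sum_{j=1}^m\binom mj(m\alpha p)^j|\sigma|^{m-j}I_j(\ell)
+\int\psi(y_1+\dots+y_m-\ell)\,d\sigma^{\otimes m}.
\]
Since $\psi(s)\leq e^{\alpha s/4}$ for all real $s$, the last integral is at
most $Ce^{-\alpha\ell/4}\leq C/\ell$. By (\ref{I}) and $p\leq1$,
\[
\ell e^\ell D_\ell(z)\leq K(\ell p)^m+C\sum_{j=0}^{m-1}(\ell p)^j ,
\]
and (\ref{c}) follows for $C_0$ large enough. QED.

\medskip
\textbf{Proof of Theorem \ref{main}:} We use the sequence from Section 3. Let
$N$ be large, and put
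\[
\Lambda=\log N,\qquad\varepsilon=\frac{\log\Lambda}\Lambda,\qquad
\ell^*=\log(KN\Lambda^{m-1})=2m\log R_N .
\]
By Proposition \ref{rec}, we must show that
$|U_{\mu_N}-V_{\ell^*}|\leq C\varepsilon$.

\emph{Upper bound.} Set $\ell_+=\Lambda+m\log\Lambda$ and
$\kappa=K(1+2\varepsilon)\ell_+^{m-1}$. For $0\leq k\leq N$ let
$t_k=N+k\kappa$ and $\ell_k=\log t_k$. Then $\Lambda\leq\ell_k\leq\ell_+$.
Since $\kappa/N=o(\varepsilon)$,
\[
\ell_{k+1}-\ell_k\geq\frac\kappa{t_{k+1}}
\geq K(1+\varepsilon)\ell_k^{m-1}e^{-\ell_k}.
\]
Young's inequality gives
$(x+C_0)^m\leq(1+\varepsilon)x^m+C\varepsilon^{1-m}$ for $x\geq0$. Hence
(\ref{c}) and the first inequality in (\ref{flow}) imply
\[
W_{\ell_k}\leq V_{\ell_{k+1}}+\frac{C\varepsilon^{1-m}}{\Lambda t_k}.
\]
We have $U_{\mu_0}\leq V_{\ell_0}$ by (\ref{start}), and
\[
\sum_{k<N}\frac1{t_k}\leq\frac1N+\frac{\log(1+\kappa)}\kappa
\leq C\Lambda^{1-m}\log\Lambda .
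\]
Applying Lemma \ref{comp} $N$ times, we get
\[
U_{\mu_N}\leq V_{\ell_N}+C\varepsilon^{1-m}\Lambda^{-m}\log\Lambda
\leq V_{\ell_N}+C/\Lambda .
\]
Finally, $\ell_N=\ell^*+O(\varepsilon)$ and $0\leq\partial_\ell V_\ell\leq1$.
Therefore $U_{\mu_N}\leq V_{\ell^*}+C\varepsilon$.

\emph{Lower bound.} Set $\ell_-=\Lambda-3\log\Lambda$,
$n=\lceil N/\Lambda\rceil$ and $\kappa'=K(1-C_0/\ell_-)\ell_-^{m-1}$. This
time define
\[
\ell_k=\frac kn\,\ell_-\quad(0\leq k\leq n),\qquad
\ell_k=\log\bigl(e^{\ell_-}+(k-n)\kappa'\bigr)\quad(k\geq n),
\]
and let $d_k=\ell_{k+1}-\ell_k$. For $k<n$,
\[
d_k\leq\Lambda^2/N\leq c_0\Lambda^3/N\leq c_0e^{-\ell_k}.
\]
For $k\geq n$,
\[
d_k\leq\kappa'e^{-\ell_k}\leq K(1-C_0/\ell_k)\ell_k^{m-1}e^{-\ell_k}.
\]
By (\ref{a}) in the first case and (\ref{b}) in the second,
$D_{\ell_k}\geq d_kp_{\ell_k}^m$. The second inequality in (\ref{flow}) now
gives $V_{\ell_{k+1}}\leq W_{\ell_k}+d_k^2$. In both cases
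$d_k\leq C\Lambda^{m+2}/N$. Starting from $V_0\leq U_{\mu_1}$ and applying
Lemma \ref{comp} $N-1$ times, we obtain
\[
V_{\ell_{N-1}}\leq U_{\mu_N}+C\Lambda^{2m+4}/N .
\]
Since $\ell_{N-1}\geq\log\bigl((N-1-n)\kappa'\bigr)\geq\ell^*-C\varepsilon$,
it follows that $V_{\ell^*}\leq U_{\mu_N}+C\varepsilon$. This proves
(\ref{rate}).

After rescaling, the potential of the Brown measure of $S_N/R_N$ converges
uniformly to $U_{\beta_1}$. Taking Laplacians gives vague convergence to
$\beta_1$, and this is weak convergence because the limit has mass one. The
last assertion follows from $R_N=o(\sqrt N)$. QED.

\medskip
\textbf{Proof of Proposition \ref{lower}:} Let $B=\xi_1^*(S_N-\xi_1)$.
Rotation invariance and (\ref{jensen}) give
\[
\log\Delta(S_N)=\EE\log\Delta(\omega+B)=\int\log^+|a|\,d\mu_B(a)\geq0 .
\]
For the second assertion, repeat the construction of Section 3 with
$m_k\geq2$ coordinates at step $k$, where $\sum_km_k^{-1/2}\leq\varepsilon$.
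The homomorphisms $\deg_k$ give rotation invariance. Propositions \ref{condA}
and \ref{rec} hold with the same proofs, with the map $T=T_{m_k}$ used at step
$k$.

The measure $\mu_1$ is uniform on the unit circle. The variable
$\log|z-\omega|$ has mean $\log^+|z|\geq0$. By its Fourier series, its
variance is at most $\frac12\sum_{j\geq1}j^{-2}<1$. Formula (\ref{pot})
expresses $U_{T_m\mu_1}(z)$ as the expected positive part of an average of $m$
independent copies of this variable. Hence
$U_{T_m\mu_1}\leq U_{\mu_1}+m^{-1/2}$. By Lemma \ref{comp} and induction,
$\log\Delta(S_N-z)\leq\log^+|z|+\varepsilon$ for all $N$ and $z$. QED.

\section{A Nilpotent Example}

Tensoring with a large Jordan block makes a variable nilpotent and changes its
rotation-invariant moments only slightly. We remove the error by a convexity
argument.

Fix $r\geq2$ and a finite-dimensional $C^*$-algebra $M$ with a faithful
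tracial state $E$. Let $c$ be a circular variable free from $M$. A
\emph{polynomial} is an element of the algebraic free product of $M$ and
$\mathbb C\langle X,X^*\rangle$, and its degree counts the letters $X$ and
$X^*$. A monomial is \emph{balanced} if it contains $X$ and $X^*$ equally
often.

A \emph{model} is a pair $(B,x)$, where $B$ is a finite-dimensional
$C^*$-algebra that contains $M$ unitally and has a faithful tracial state
extending $E$, and where $x\in B$ satisfies $\|x\|\leq3$. A model is
\emph{good} if all unbalanced monomials in $x$ have expectation zero, and
$a+tx$ is nilpotent for every nilpotent $a\in M$ and every $t\in\mathbb C$.

\begin{lemma}\label{model}
There is a good model with $EP(x)=EP(c)$ for all polynomials $P$ of degree at
most $r$.
\end{lemma}

\textbf{Proof:} Unbalanced monomials in $c$ have expectation zero. So we only
need to consider the finite-dimensional span $\mathcal P$ of the balanced
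monomials of degree at most $r$. Write $\Phi_x$ for the functional
$P\mapsto EP(x)$ on $\mathcal P$. Let $\mathcal K$ and $\mathcal K_0$ be the
sets of functionals given by all models and by good models, respectively.
Weighted direct sums show that both sets are convex.

Let $J_d$ be the nilpotent Jordan block of size $d$. If $(B,x)$ is a model,
then $(B\otimes M_d(\mathbb C),x\otimes J_d)$ is good. Indeed, unbalanced
words in $J_d$ have trace zero, and $a\otimes I+tx\otimes J_d$ is block
triangular with diagonal blocks $a$. The normalized trace of a fixed balanced
word in $J_d$ tends to $1$, so $\Phi_{x\otimes J_d}\to\Phi_x$. Therefore
$\overline{\mathcal K_0}=\overline{\mathcal K}$. A convex set in finite
dimension contains the relative interior of its closure (\cite{Ro}, Theorem
6.3). It remains to show that $\Phi_c$ is in the relative interior of
$\overline{\mathcal K}$.

We first check that
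\begin{equation}\label{approx}
\Phi_{q(c)}\in\overline{\mathcal K}\quad
\text{for every polynomial $q$ with }\|q(c)\|\leq3 .
\end{equation}
Along a sequence $d\to\infty$, choose unital $*$-representations
$\rho_d:M\to M_d(\mathbb C)$ with $\tr\rho_d\to E$. Normalized complex
Gaussian matrices are almost surely bounded in norm, asymptotically circular,
and asymptotically free from $\rho_d(M)$ (\cite{V91}; \cite{MS}, Chapter 4).
Fix such a realization $c_d$ and put $y_d=q(c_d)$. Obtain $x_d$ from $y_d$ by
lowering to $3$ all singular values that exceed $3$. Since $\|q(c)\|\leq3$, we
have $\tr|x_d-y_d|^2\to0$. Since $E$ is faithful, we can write
$E=(1-\lambda_d)\tr\rho_d+\lambda_dE_d$, with faithful tracial states $E_d$
and $0<\lambda_d\to0$. With these weights,
$(M_d(\mathbb C)\oplus M,\,x_d\oplus0)$ is a model, and its functional tends
to $\Phi_{q(c)}$. This proves (\ref{approx}). In particular,
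$\Phi_c\in\overline{\mathcal K}$.

Suppose that $\Phi_c$ is on the relative boundary. A supporting hyperplane
then gives $P=P^*\in\mathcal P$ such that $\Phi\mapsto\Phi(P)$ is not constant
on $\mathcal K$ and attains its minimum over $\overline{\mathcal K}$ at
$\Phi_c$. Let $P'$ be the cyclic derivative of $P$ in $X$. For a monomial,
this is the sum of $vu$ over its occurrences $uXv$ of the letter $X$. For any
$x$ and $y$, and real $t$,
\begin{equation}\label{cyc}
\frac d{dt}\Big|_{t=0}EP(x+ty)=2\operatorname{Re}E\bigl(P'(x)y\bigr).
\end{equation}
Since $\|c\|=2$, statement (\ref{approx}) applies to $c+tP'(c)^*$ for all
small real $t$. By minimality and (\ref{cyc}), $P'(c)=0$.

No non-zero polynomial vanishes at $c$. Indeed, the words in $c$ and $c^*$ are
linearly independent, as the Fock space model shows. Also, alternating
products of centered orthonormal elements of two free algebras are
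orthonormal. Hence $P'=0$ as a polynomial. By (\ref{cyc}), $EP(tx)$ does not
depend on $t$ in any model, so $\Phi_x(P)=EP(0)$ is constant on $\mathcal K$.
This is a contradiction. QED.

\medskip
\textbf{Proof of Theorem \ref{nil}:} Suppose that $\xi_1,\dots,\xi_{k-1}$
generate a finite-dimensional algebra $M$, satisfy (i) and (ii), and have a
joint $*$-distribution that is invariant under all changes of sign. For $k=1$
take $M=\mathbb C$. Let $(B,x)$ be given by Lemma \ref{model} with $r=r_k$.
Form the direct sum, with equal weights, of the $2^k$ tuples
\[
(\pm\xi_1,\dots,\pm\xi_{k-1},\pm x).
\]
The first $k-1$ entries have the same $*$-distribution as before. By
faithfulness, we may identify them with $\xi_1,\dots,\xi_{k-1}$. Call the last
entry $\xi_k$.

The new tuple is invariant under changes of sign. It satisfies (ii) because
each summand does. It satisfies (i) because the distribution of
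$(\pm\xi_1,\dots,\pm\xi_{k-1},\pm c)$ does not depend on the signs.
Continuing, we get an increasing union of finite-dimensional algebras with a
trace, and the GNS construction gives $(\mathcal A,E)$. Sign invariance
implies part 1 of Condition A$^*$. Since $r_k\geq2$, property (i) implies part
2 and shows that the sequence is standard. QED.

\section{Concluding Remarks}

For a standard sequence, Condition A$^*$ determines the limiting distribution
of $|S_N/\sqrt N-z|$ for every $z$. What it does not control is the
contribution of very small singular values to the determinant. Theorem
\ref{nil} shows that matching finitely many further orders in the last
variable does not supply this control.

Our proof of Theorem \ref{main} uses the rotation invariance of the generators
through Lemma \ref{comp}. It would be interesting to know whether the law for
$m=2$ persists, up to a change of scale, when $\omega$ in the definition of
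$T$ is replaced by another centered variable, such as a random sign.

\end{document}
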